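# Online Reinforcement Learning without Resets under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** When does realizability of the optimal value function suffice for online reinforcement learning? Mhammedi, Foster and Rakhlin (2024) show that it suffices in coverable MDPs if the learner can reset to previously visited states. Without resets, the question was open even under the stronger condition of pushforward coverability, and even for Exogenous Block MDPs with weakly correlated noise. We give polynomial sample complexity bounds for both cases. More generally, we show that it is enough for the transitions of all policies to be dominated by one graph in which small sets expand, and only sets implementable by the hypothesis class need to expand. This covers Exogenous Block MDPs with arbitrary stochastic latent dynamics and a background process of arbitrary dimension and temporal dependence, provided each frame satisfies a log-Sobolev inequality and is seen through Gaussian noise of comparable scale. Our algorithm draws several hypotheses at every step and follows the most optimistic one, after charging each a learned price.

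## 1 Introduction

Agents that act on images or other rich observations see much that they cannot control. The Exogenous Block MDP (Ex-BMDP) of Efroni et al. (2022a) models this situation. A small latent MDP determines the rewards, and each observation mixes its state with a large, temporally correlated noise process. The learner is given a class of decoders, one of which recovers the latent state. The goal is to find a good policy with a number of episodes that does not depend on the size of the noise space.

A decoder class yields a small class of value functions containing the optimal one. This property, called realizability, is too weak for most of the theory of exploration. Published online algorithms for Ex-BMDPs also need nearly deterministic latent dynamics (Efroni et al., 2022a), factored observations (Efroni et al., 2022b), or Bellman completeness (Xie et al., 2023).

Mhammedi et al. (2024) remove these requirements by letting the learner reset to any state it has seen. They treat coverable MDPs in general. They also give a more efficient algorithm for *pushforward-coverable* MDPs, in which all next-state distributions are dominated by one distribution. These include Ex-BMDPs with weakly correlated noise. Pushforward-type coverage already makes realizability sufficient when exploratory data are supplied (Xie and Jiang, 2021). To our knowledge, it was open whether the same holds for a learner that has neither resets nor exploratory data.

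We show that it does (Theorem 5.2), and that a much weaker condition is enough (Theorem 3.5). View a distribution over pairs of consecutive observations as a weighted graph. Pushforward coverability makes the transitions of every policy dominated by a complete graph with product weights. We only need a graph in which a rare event is seldom followed by another specified rare event. This is required at a single scale, and only for events that the hypothesis class can express.

The difficulty without resets is that running one optimistic hypothesis for a whole episode may refute that hypothesis alone. We instead choose a new hypothesis at each step, as the best of $K$ random draws. A poor outcome then refutes a noticeable fraction of the class. Switching could give up the value that the previous hypothesis promised, but only if that hypothesis would also beat all the new draws. Once prices prevent any hypothesis from being chosen too often, winning twice in a row is a transition between two small sets, and expansion makes it unlikely.

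We instantiate this result for Ex-BMDPs with arbitrary latent dynamics. We treat weakly correlated noise (Theorem 5.4), mixing noise (Theorem 5.5), backgrounds that never mix (Theorem 5.7), and deterministic noise that looks random to the decoders (Theorem 5.8).

Our results concern sample complexity, and the algorithm enumerates the hypothesis class. We do not settle whether polynomially many episodes suffice for Ex-BMDPs with no condition on the noise.

## 2 Related works

Coverability was introduced by Xie et al. (2023), who combine it with Bellman completeness. Amortila et al. (2024a) replace completeness with a realizable class of density ratios. Amortila et al. (2024b) learn online under latent pushforward coverability, given a class of latent models and decoders for the whole latent state. In an Ex-BMDP that state would include the noise. Lamb et al. (2023) and Levine et al. (2025) recover the latent state of an Ex-BMDP with deterministic latent dynamics.

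Several parts of our argument are borrowed. Eliminating hypotheses by average Bellman error is due to Jiang et al. (2017). Tilting a distribution toward large initial values appears in Zhang (2022), and optimism through a maximum over random draws appears in Agrawal and Jia (2017). Our price update is the dual gradient method of online allocation (Balseiro et al., 2023). For small-set expansion, see Raghavendra and Steurer (2010). HaoChen and Ma (2023) restrict an expansion condition to functions implementable by a model class, in the setting of contrastive learning. Our contribution is the argument that prices and expansion together preserve optimism when the hypothesis changes within an episode.

## 3 From coverage to implementable expansion

An episode has $H$ steps. At step $h$ the learner sees $x_h\in\mathcal X$, takes an action $a_h\in[A]$, and receives a reward $r_h\ge0$. The observation reveals $h$, and $\sum_h r_h\le1$ almost surely. The law of $(r_h,x_{h+1})$ may depend on the whole history, so the observations need not be Markov. Each episode starts afresh. Policies may be randomized and history-dependent, and $J(\pi)$ is the expected total reward of $\pi$.

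A hypothesis $f$ consists of a function $V_f:\mathcal X\to[0,1]$, with $V_f(x_{H+1})=0$, and a policy $\pi_f:\mathcal X\to[A]$. We write $v(f)=\mathbb E V_f(x_1)$. The learner is given a finite class $\mathcal F$ with $|\mathcal F|\ge2$. Logarithms are natural.

**Assumption 3.1 (Realizability).** Some $f^\star\in\mathcal F$ satisfies, at every step and almost surely under every policy,
$$V_{f^\star}(x_h)\le \mathbb E\big[r_h+V_{f^\star}(x_{h+1})\,\big|\,\text{history up to }x_h,\ a_h=\pi_{f^\star}(x_h)\big].$$

In an MDP, a class containing the optimal action-value function $Q^\star$ gives such an $\mathcal F$, by taking maxima and greedy policies. In that case $v(f^\star)=\sup_\pi J(\pi)$.

Some noise processes decorrelate only after several steps. We therefore fix $\tau\in[H]$ and divide the episode into $L=\lceil H/\tau\rceil$ blocks of $\tau$ steps, the last possibly shorter. Let $y_j$ be the first observation of block $j$, let $y_{L+1}=x_{H+1}$, and let $R_j$ be the reward collected in block $j$. The main case is $\tau=1$.

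**Assumption 3.2 (Pair coverage).** For each $j<L$ there is a probability measure $\mu_j$ on $\mathcal X\times\mathcal X$ such that the law of $(y_j,y_{j+1})$ under every policy is at most $C\mu_j$.

The learner does not know $\mu_j$. We require $\mu_j$ to expand only on sets defined by comparing a few hypotheses.

**Definition 3.3.** A *$K$-cell* is a set of the form
$$\{x:\ V_f(x)-c\ge0,\ \ V_f(x)-c\ \triangleright_i\ V_{f_i}(x)-c_i\ \text{ for } i=1,\dots,K-1\},$$
where $f,f_i\in\mathcal F$, the numbers $c,c_i$ are real, and each $\triangleright_i$ is $>$ or $\ge$. A function is *$K$-implementable* if it is a convex combination of $0$ and indicators of $K$-cells.

**Assumption 3.4 (Implementable $(u,\beta)$-expansion).** For each $j<L$, with $(y,y')\sim\mu_j$, all $K$-implementable functions $g,g'$ satisfy
$$\mathbb E g(y)\le u\ \text{ and }\ \mathbb E g'(y')\le u\quad\Longrightarrow\quad \mathbb E[g(y)g'(y')]\le\beta u. \tag{1}$$

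For indicators, (1) says that a set of mass $u$ sends at most a $\beta$ fraction of its edges into another set of that mass. Sets of mass much larger than $u$ may be completely disconnected from the rest of the graph. So may small sets that the class cannot implement.

**Theorem 3.5.** Let $\varepsilon,\delta\in(0,1)$ and $u\in(0,1]$. Put $\alpha=\varepsilon/(20L)$ and $K=\lceil4/(\alpha u)\rceil$. Suppose Assumptions 3.1, 3.2 and 3.4 hold with $\beta\le\alpha^2/(5C)$. Then, with probability at least $1-\delta$, the algorithm of Section 4 returns a policy $\pi$ with $J(\pi)\ge v(f^\star)-\varepsilon$. The number of episodes is
$$O\!\left(\frac{A^\tau L^5}{u\,\varepsilon^5}\,\log|\mathcal F|\,\log\frac{L|\mathcal F|}{\varepsilon\delta}\right).$$

The proof is in Appendix A. For $\tau=1$, the bound is polynomial whenever $C$ is polynomial and $u$ can be taken to be a fixed power of $\beta$.

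**Comparison with Mhammedi et al. (2024).** Their statistical result needs coverability and resets. Theorem 3.5 needs no resets but asks for expansion, and it covers the environments for which they obtain an efficient algorithm. Their computational guarantee has no counterpart here.

## 4 A pricing viewpoint

This section describes the algorithm and isolates the one property of the environment that it uses.

**Selecting a hypothesis.** Fix a distribution $p$ on $\mathcal F$ and prices $c:\mathcal F\to[0,\infty)$. Throughout, $\mathbb E_f$ averages over $f\sim p$, and statements about all $f$ refer to the support of $p$.

The *score* of $f$ at $y$ is $V_f(y)-c(f)$. To select at $y$, draw $K$ hypotheses independently from $p$ and take the one with the highest score, breaking ties by a fixed order on $\mathcal F$. If that score is negative, select a dummy hypothesis $\bot$ instead. The dummy plays action $1$, and we set $V_\bot=0$ and $c(\bot)=0$. Define
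$$w_c(f,y)=\frac{\Pr(f\text{ is selected at }y)}{p(f)},\qquad w_c(\bot,y)=0.$$

**Lemma 4.1.** We have $0\le w_c\le K$ and $\mathbb E_f w_c(f,y)\le1$. If $c(f)>1$ then $w_c(f,\cdot)=0$. The function $w_c(f,\cdot)/K$ is $K$-implementable. Moreover, the expected selected score
$$M_c(y)=\mathbb E_f\big[w_c(f,y)(V_f(y)-c(f))\big]$$
satisfies, for every $f_0\in\operatorname{supp}p\cup\{\bot\}$,
$$M_c(y)\ge\mathbb E_f[V_f(y)-c(f)],\qquad M_c(y)\ge V_{f_0}(y)-c(f_0)-\frac{w_c(f_0,y)}K. \tag{2}$$

A *rule* for block $j$ is a list of price vectors $c^1,\dots,c^n$. It picks one uniformly with fresh randomness, selects a hypothesis $f_j$ at $y_j$, and follows $\pi_{f_j}$ through the block. Given rules for blocks $1,\dots,j$, define
$$w_j(f,y)=\frac1n\sum_{t=1}^n w_{c^t}(f,y),\qquad m_j(f)=\mathbb E\,w_j(f,y_j).$$
Thus $\Pr(f_j=f)=p(f)m_j(f)$.

Let $\mathbb E^{j,f}$ denote expectation under the policy that follows the rules before block $j$ and then follows $\pi_f$. Selection depends on the history only through $y_j$. Hence, for any bounded function $Z$ of the trajectory up to $y_{j+1}$,
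$$\mathbb E[\mathbf 1\{f_j=f\}Z]=p(f)\,\mathbb E^{j,f}[w_j(f,y_j)Z]. \tag{3}$$
The algorithm tests the weighted Bellman errors
$$e_j(f)=\mathbb E^{j,f}\big[w_j(f,y_j)\big(V_f(y_j)-R_j-V_f(y_{j+1})\big)\big].$$

**The algorithm.** Given $K$ and $\tau$, set
$$\alpha=\frac{\varepsilon}{20L},\qquad \lambda=\frac{4\log|\mathcal F|}{\varepsilon},\qquad P=1+\Big\lceil\frac{\lambda+\log|\mathcal F|}{\alpha}\Big\rceil,$$
$$\iota=\log\frac{6PL|\mathcal F|}{\delta},\qquad n=\Big\lceil\frac{17KA^\tau\iota}{\alpha^2}\Big\rceil.$$
Let $\hat v(f)$ be the average of $V_f(x_1)$ over $n$ episodes. Start with $\mathcal G=\mathcal F$ and repeat the following phase at most $P$ times.

1. Set $p(f)\propto e^{\lambda\hat v(f)}$ on $\mathcal G$.

2. For $j=1,\dots,L$ in order, draw $n$ independent copies $y^1,\dots,y^n$ of $y_j$ using this phase's earlier rules. Starting from $c^1=0$, compute
$$c^{t+1}(f)=\max\Big\{0,\ c^t(f)+\frac\alpha K\big(w_{c^t}(f,y^t)-1\big)\Big\}.$$
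The rule for block $j$ is $c^1,\dots,c^n$. Let $\pi$ be the policy that follows all $L$ rules.

3. For each $j$, run $n$ episodes that follow $\pi$ before block $j$ and act uniformly within it. If the block has length $\tau_j$, let $\hat e_j(f)$ be the average of
$$A^{\tau_j}\,\mathbf 1\{\text{all actions in block }j\text{ agree with }\pi_f\}\;w_j(f,y_j)\big(V_f(y_j)-R_j-V_f(y_{j+1})\big). \tag{4}$$

4. Let $\mathcal D=\{f\in\mathcal G:\hat e_j(f)>\alpha\text{ for some }j\}$. If $p(\mathcal D)\le\alpha$, return $\pi$. Otherwise remove $\mathcal D$ from $\mathcal G$.

If $\mathcal G$ becomes empty or the phases run out, return any policy.

**Prices spread the selections.** The next lemma says that no hypothesis is selected much more often than it is drawn from $p$. It also says that the prices paid by the selected hypotheses are nearly as large as the average price.

**Lemma 4.2.** Fix $p$ and the rules before block $j$. Let $m^t(f)=\mathbb E\,w_{c^t}(f,y_j)$, with the expectation over a fresh $y_j$. With probability at least $1-(|\mathcal F|+1)e^{-\iota}$, step 2 produces prices in $[0,1+\alpha]$ such that
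$$m_j(f)\le1+3\alpha\ \text{ for all }f,\qquad \frac1n\sum_{t=1}^n\mathbb E_f\big[c^t(f)(m^t(f)-1)\big]\ge-2\alpha. \tag{5}$$

**Switching preserves optimism.** The last term in (2) is the cost of dropping the previous hypothesis. We need it to be small on average.

**Assumption 4.3 (Few repeated winners).** For every $p$, every $j<L$, all rules for blocks $1,\dots,j$ with $\max_f m_j(f)\le2$, and every price vector $c$,
$$\mathbb E\,w_c(f_j,y_{j+1})\le2\alpha K.$$

**Lemma 4.4.** Suppose Assumption 4.3 holds, and the conclusion of Lemma 4.2 holds for every block. Then
$$J(\pi)\ge\mathbb E_f v(f)-8\alpha L-\sum_{j=1}^L\mathbb E_f e_j(f).$$

So $\pi$ nearly attains the average value that the hypotheses promise, unless many of them fail the test in step 4.

**Theorem 4.5.** Under Assumptions 3.1 and 4.3, with probability at least $1-\delta$ the algorithm returns $\pi$ with $J(\pi)\ge v(f^\star)-\varepsilon$. The number of episodes is
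$$O\!\left(\frac{KA^\tau L^4}{\varepsilon^4}\,\log|\mathcal F|\,\log\frac{L|\mathcal F|}{\varepsilon\delta}\right).$$

The proofs are in Appendix B. Theorem 3.5 follows by deriving Assumption 4.3 from expansion.

## 5 Instantiations on several classes of environments

Below, $\widetilde O$ hides logarithms of $S,A,H,1/\varepsilon$ and $1/\delta$. A class of environments is *learnable from $N$ episodes* if an online algorithm returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ after $N$ episodes. The numerical parameters in each statement are known to the learner. Proofs are in Appendix C.

### 5.1 Pushforward-coverable MDPs

**Definition 5.1.** An environment is *$C_{\rm push}$-pushforward-coverable* if there are probability measures $\nu_2,\dots,\nu_H$ such that the law of $x_{h+1}$, given any history and action, is at most $C_{\rm push}\nu_{h+1}$.

**Theorem 5.2.** In such an environment, Assumption 3.1 suffices to find a policy of value at least $v(f^\star)-\varepsilon$, with probability at least $1-\delta$, from
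$$\widetilde O\big(C_{\rm push}\,AH^5\log^2|\mathcal F|\,/\,\varepsilon^5\big)$$
episodes. In particular, pushforward-coverable MDPs are learnable under $Q^\star$-realizability alone.

### 5.2 Exogenous Block MDPs

**Example 5.3.** At the start of an episode, a noise sequence $\xi_1,\dots,\xi_H$ is drawn from a fixed joint law. Given this sequence and the past, the pair $(r_h,s_{h+1})$ has a law that depends only on $h$, the latent state $s_h\in[S]$ and the action $a_h$. The observation is $x_h=O_h(s_h,\xi_h)$ for unknown maps $O_h$. The learner has a finite class $\Phi$ containing a decoder $\phi^\star$ with $\phi^\star(x_h)=s_h$.

We assume neither determinism, reachability, nor a suboptimality gap in the latent MDP. For the rest of the section, put
$$\beta=\frac{\varepsilon^2}{8000\,S^2H^2},\qquad N_0=\frac{H^5(SH+\log|\Phi|)^2}{\varepsilon^5}.$$

**Theorem 5.4.** In Example 5.3, suppose every pair $(\xi_h,\xi_{h+\tau})$ satisfies (1) for all $[0,1]$-valued functions $g,g'$. Then the environment is learnable from $\widetilde O(A^\tau N_0/u)$ episodes.

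Suppose instead that the noise is Markov and *weakly correlated*: the law of $(\xi_h,\xi_{h+1})$ is at most $C_{\rm exo}$ times the product of its marginals. Then the environment is learnable from $\widetilde O(C_{\rm exo}SAN_0)$ episodes.

### 5.3 Mixing noise

The maximal correlation of two random variables is the supremum of the correlations between square-integrable functions of them. It can be bounded away from $1$ even when $C_{\rm exo}$ is infinite.

**Theorem 5.5.** In Example 5.3, suppose the noise is Markov and consecutive terms have maximal correlation at most $e^{-\gamma}$, where $\gamma>0$. Then the environment is learnable from
$$\widetilde O\big(A\,(2/\beta)^{1+(\log A)/\gamma}\,N_0\big)$$
episodes. This is polynomial for fixed $A$ and $\gamma$.

### 5.4 Backgrounds that never mix

The next example places no restriction on how the background evolves. A law $\nu$ on $\mathbb R^D$ satisfies the *log-Sobolev inequality with constant $\kappa$* if
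$$\operatorname{Ent}_\nu(\varphi^2)\le2\kappa\int|\nabla\varphi|^2\,d\nu$$
for all bounded smooth $\varphi$, where $\operatorname{Ent}_\nu(\psi)=\int\psi\log\psi\,d\nu-(\int\psi\,d\nu)\log\int\psi\,d\nu$. Gaussians with covariance at most $\kappa I$ are examples (Gross, 1975).

**Example 5.6.** In Example 5.3, let $\xi_h=b_h+\sigma Z_h\in\mathbb R^D$. The $Z_h$ are independent standard Gaussian vectors, independent of the background $(b_1,\dots,b_H)$. The law of each $b_h$ satisfies the log-Sobolev inequality with constant $\kappa$. The joint law of the background is arbitrary. For instance, it may be static, periodic or non-Markov.

**Theorem 5.7.** Example 5.6 is learnable from
$$\widetilde O\big(A\,\beta^{-1-2\kappa/\sigma^2}\,N_0\big)$$
episodes, for every dimension $D$.

In contrast, for every $D$ it has an instance with $S=A=2$, $H=3$, $\kappa=\sigma=1$ and $|\Phi|=D+1$ that is not pushforward-coverable with any finite constant. In that instance, the matrix of average Bellman errors of the decoder-based hypotheses contains $\frac16I_D$ as a submatrix.

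The Bellman rank of that instance is therefore at least $|\Phi|-1$. Neither Theorem 5.2 nor the bound of Jiang et al. (2017) gives the first statement. Xie et al. (2023) make a similar observation about Bellman rank for general Ex-BMDPs.

### 5.5 Deterministic noise

Our last example uses the restriction to implementable functions.

**Theorem 5.8.** In Example 5.3, let $\xi_h\in\{0,1\}^D$. Suppose that for every $\phi\in\Phi$, $h$ and $s$, the label $\phi(O_h(s,\xi))$ depends on at most $k$ bits of $\xi$. Let $K=\lceil160H/(\varepsilon\beta)\rceil$, and suppose any $2Kk$ bits of $(\xi_h,\xi_{h+1})$ are independent. Then the environment is learnable from $\widetilde O(AN_0/\beta)$ episodes.

If $D\ge20Kk$, the independence condition holds for some noise process in which $\xi_1$ is uniform and $\xi_{h+1}$ is a fixed bijective function of $\xi_h$.

For that process, the graph of consecutive noise states is a perfect matching with $2^D$ components.

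## 6 Conclusion

Realizability suffices for online reinforcement learning when all transitions are dominated by a graph whose implementable small sets expand. This removes the statistical need for resets in pushforward-coverable MDPs and in several broad families of Ex-BMDPs.

The main case left open is an Ex-BMDP whose decoders can detect rare and persistent noise events at every scale. We have not optimized the powers of $H$ and $1/\varepsilon$, and we do not know whether the exponent in Theorem 5.7 must grow with $\kappa/\sigma^2$. An implementation using standard regression oracles is also open.

## A Proofs for Section 3

**Proof of Theorem 3.5.** By Theorem 4.5, it suffices to verify Assumption 4.3. Fix $p$, $j$, the rules and $c$ as in that assumption, and set
$$g_f=w_j(f,\cdot)/K,\qquad g'_f=w_c(f,\cdot)/K.$$
By Lemma 4.1, both functions are $K$-implementable. Also, $\mathbb E_f g_f\le1/K$ and $\mathbb E_f g'_f\le1/K$ at every point.

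Call $f$ *heavy* if $\mathbb E_{\mu_j}g_f(y)>u$ or $\mathbb E_{\mu_j}g'_f(y')>u$. Markov's inequality gives
$$p(\text{heavy})\le\frac2{Ku}\le\frac\alpha2.$$
Since $m_j\le2$, the selected hypothesis $f_j$ is heavy with probability at most $\alpha$.

If $f$ is not heavy, then (3), Assumption 3.2 and Assumption 3.4 give
$$\mathbb E\big[\mathbf 1\{f_j=f\}\,g'_f(y_{j+1})\big]=p(f)\,K\,\mathbb E^{j,f}\big[g_f(y_j)g'_f(y_{j+1})\big]\le p(f)\,KC\beta u.$$
Since $K\le5/(\alpha u)$ and $\beta\le\alpha^2/(5C)$, this is at most $\alpha p(f)$. Sum over these $f$, and use $g'_f\le1$ for the heavy ones. This gives $\mathbb E\,w_c(f_j,y_{j+1})/K\le2\alpha$.

The episode bound follows from $K=O(L/(\varepsilon u))$. ∎

## B Proofs for Section 4

**Proof of Lemma 4.1.** A hypothesis $f$ is drawn with probability at most $Kp(f)$, so $w_c\le K$. The selection probabilities sum to at most one. If $c(f)>1$, the score of $f$ is always negative, so $f$ is never selected.

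For implementability, mark uniformly at random one of the draws equal to the selected hypothesis. By symmetry, $w_c(f,y)/K$ is the probability that the first draw is marked, given that it equals $f$. Given also the other $K-1$ draws, this probability is the indicator of a $K$-cell divided by the number of copies of $f$. Averaging over the other draws proves the claim.

The quantity $M_c(y)$ is the expectation of the largest among zero and the $K$ drawn scores. Comparing with the first draw gives the first inequality in (2).

Since $M_c\ge0$, the second inequality holds if $f_0=\bot$ or if $f_0$ has negative score. Otherwise let $z\in[0,1]$ be the score of $f_0$, and let $q$ be the $p$-mass of the hypotheses ranked strictly below it. Then
$$M_c(y)\ge z(1-q^K)\ge z-q^K,\qquad w_c(f_0,y)=\frac{(q+p(f_0))^K-q^K}{p(f_0)}\ge Kq^{K-1}\ge Kq^K.$$
Combining the two finishes the proof. ∎

**Proof of Lemma 4.2.** Write $\eta=\alpha/K$ and $W_t(f)=w_{c^t}(f,y^t)$. Given the past, $W_t(f)$ has mean $m^t(f)$. We use $\alpha\le1/20$, $\iota\ge1$ and $n\ge2K\iota/\alpha^2$.

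A price rises by at most $\eta K=\alpha$ in one update, and it falls whenever it exceeds $1$. So all prices lie in $[0,1+\alpha]$.

*First inequality.* Summing $c^{t+1}(f)\ge c^t(f)+\eta(W_t(f)-1)$ gives
$$\frac1n\sum_t W_t(f)\le1+\frac2{\eta n}\le1+\alpha.$$
Since $W_t(f)\in[0,K]$, convexity gives
$$\mathbb E\big[e^{-\alpha W_t(f)/K}\mid\text{past}\big]\le\exp\big(-(1-e^{-\alpha})\,m^t(f)/K\big).$$
Apply Markov's inequality to the resulting supermartingale, and use $1-e^{-\alpha}\ge\alpha/(1+\alpha)$. With probability at least $1-e^{-\iota}$,
$$m_j(f)=\frac1n\sum_t m^t(f)\le(1+\alpha)\Big(\frac1n\sum_tW_t(f)+\frac{K\iota}{\alpha n}\Big)\le(1+\alpha)\Big(1+\frac{3\alpha}2\Big)\le1+3\alpha.$$

*Second inequality.* The update satisfies
$$c^{t+1}(f)^2\le c^t(f)^2+2\eta\,c^t(f)(W_t(f)-1)+\eta^2(W_t(f)-1)^2.$$
Also $\mathbb E_f(W_t(f)-1)^2\le K+1\le2K$. Summing over $t$ and averaging over $f$ gives
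$$\frac1n\sum_t\mathbb E_f\big[c^t(f)(W_t(f)-1)\big]\ge-\eta K=-\alpha.$$
The variable $\mathbb E_f[c^t(f)W_t(f)]$ lies in $[0,1]$, because $W_t(f)=0$ when $c^t(f)>1$. By the Azuma–Hoeffding inequality, replacing $W_t$ by $m^t$ lowers the left side by at most $\sqrt{\iota/(2n)}\le\alpha$, except with probability $e^{-\iota}$.

A union bound over these $|\mathcal F|+1$ events finishes the proof. ∎

**Proof of Lemma 4.4.** We first show that
$$\mathbb E V_{f_1}(y_1)\ge\mathbb E_fv(f)-2\alpha,\qquad \mathbb E V_{f_{j+1}}(y_{j+1})\ge\mathbb E V_{f_j}(y_{j+1})-8\alpha\quad(1\le j<L). \tag{6}$$

Fix $0\le j<L$, and let $c^t,m^t$ belong to block $j+1$. By the definition of $M_c$ and by (5),
$$\begin{aligned}
\mathbb E V_{f_{j+1}}(y_{j+1})&=\frac1n\sum_t\Big(\mathbb E M_{c^t}(y_{j+1})+\mathbb E_f[c^t(f)m^t(f)]\Big)\\
&\ge\frac1n\sum_t\Big(\mathbb E M_{c^t}(y_{j+1})+\mathbb E_fc^t(f)\Big)-2\alpha.
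\end{aligned} \tag{7}$$
For $j=0$, the first inequality in (2) now gives the first claim in (6).

For $j\ge1$, apply the second inequality in (2) with $f_0=f_j$, and then Assumption 4.3:
$$\mathbb E M_{c^t}(y_{j+1})\ge\mathbb E V_{f_j}(y_{j+1})-\mathbb E\,c^t(f_j)-2\alpha.$$
Furthermore,
$$\mathbb E\,c^t(f_j)=\mathbb E_f[c^t(f)m_j(f)]\le\mathbb E_fc^t(f)+3\alpha(1+\alpha)\le\mathbb E_fc^t(f)+4\alpha.$$
Substituting both into (7) gives the second claim in (6).

Finally, (3) gives
$$\mathbb E\big[V_{f_j}(y_j)-R_j-V_{f_j}(y_{j+1})\big]\le\mathbb E_fe_j(f),$$
because on the event $f_j=\bot$ the integrand is $-R_j\le0$. Sum over $j$, apply (6), and use $V_{f_L}(y_{L+1})=0$. ∎

**Proof of Theorem 4.5.**

*Concentration.* By Hoeffding's inequality, $|\hat v(f)-v(f)|\le\alpha$ for all $f$, except with probability $2|\mathcal F|e^{-\iota}$.

Fix a phase and a block, and condition on rules for which $m_j\le2$. The variable $Z$ in (4) has mean $e_j(f)$. It satisfies $|Z|\le2KA^\tau$ and $\mathbb E|Z|\le2m_j(f)\le4$, so $\mathbb EZ^2\le8KA^\tau$. Bernstein's inequality gives
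$$\Pr\big(|\hat e_j(f)-e_j(f)|>\alpha\big)\le2\exp\Big(-\frac{n\alpha^2}{16KA^\tau+\frac83KA^\tau\alpha}\Big)\le2e^{-\iota}.$$
Each stage uses fresh episodes. So these estimates and the conclusion of Lemma 4.2 hold throughout the run, except with probability $6PL|\mathcal F|e^{-\iota}=\delta$. We work on this event.

*Termination.* Sum Assumption 3.1 over the steps of block $j$. The weight $w_j(f^\star,y_j)$ is nonnegative and is determined at the start of the block, so $e_j(f^\star)\le0$. Hence $f^\star$ is never removed.

The total weight $\Gamma=\sum_{f\in\mathcal G}e^{\lambda\hat v(f)}$ therefore stays at least $1$. It starts at no more than $|\mathcal F|e^\lambda$, and each phase that does not return multiplies it by less than $1-\alpha$. There are at most $(\lambda+\log|\mathcal F|)/\alpha<P$ such phases, so some phase returns.

*Value.* In the returning phase, $e_j(f)\le2\alpha$ for $f\notin\mathcal D$. For every $f$ we have $e_j(f)\le m_j(f)\le2$. Since $p(\mathcal D)\le\alpha$, it follows that $\mathbb E_fe_j(f)\le4\alpha$. Lemma 4.4 then gives
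$$J(\pi)\ge\mathbb E_fv(f)-12\alpha L.$$
By the form of $p$,
$$\lambda\hat v(f^\star)\le\log\Gamma=\lambda\,\mathbb E_f\hat v(f)+\mathbb E_f\log\frac1{p(f)}\le\lambda\,\mathbb E_f\hat v(f)+\log|\mathcal F|.$$
Thus $\mathbb E_fv(f)\ge v(f^\star)-2\alpha-\varepsilon/4$, and
$$J(\pi)\ge v(f^\star)-14\alpha L-\varepsilon/4\ge v(f^\star)-\varepsilon.$$

The algorithm uses at most $n(1+2LP)$ episodes. Since $P=O(L\log|\mathcal F|/\varepsilon^2)$, this is the stated bound. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.2

Take $\tau=1$ and $K=\lceil C_{\rm push}/\alpha\rceil$. Given $f_j=f$, the law of $y_{j+1}$ is at most $C_{\rm push}\nu_{j+1}$. So whenever $m_j\le2$,
$$\mathbb E\,w_c(f_j,y_{j+1})\le C_{\rm push}\,\mathbb E_f\Big[m_j(f)\int w_c(f,y)\,d\nu_{j+1}(y)\Big]\le2C_{\rm push}\le2\alpha K.$$
This is Assumption 4.3, and Theorem 4.5 applies. ∎

### C.2 Proof of Theorem 5.4

*The hypothesis class.* Let $m=2\lceil H/\varepsilon\rceil$. A hypothesis consists of a decoder $\phi\in\Phi$ and a table assigning to each $(h,s)$ an action and a value in $\{0,1/m,\dots,1\}$. It acts on $x_h$ through $(h,\phi(x_h))$. Thus
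$$\log|\mathcal F|\le\log|\Phi|+SH\log(A(m+1)).$$

Let $\pi^\star$ and $V^\star$ be an optimal policy and the optimal value function of the latent MDP. The latent Bellman inequalities hold given any history, so no policy exceeds the value $\mathbb EV^\star_1(s_1)$.

Set $U_{H+1}=0$. Going backward, let $U_h(s)$ be the largest grid point not exceeding
$$\mathbb E\big[r_h+U_{h+1}(s_{h+1})\mid s_h=s,\ a_h=\pi^\star_h(s)\big].$$
Then $f^\star=(\phi^\star,\pi^\star,U)$ satisfies Assumption 3.1. On reachable states $V_h^\star\le1$, and induction gives $U_h\ge V^\star_h-(H-h+1)/m$ there. Hence $v(f^\star)\ge\sup_\pi J(\pi)-\varepsilon/2$. We run the algorithm with accuracy $\varepsilon/2$.

*Coverage.* Let block $j$ start at step $h$. Define $\mu_j$ as the law of
$$\big(O_h(s,\xi_h),\ O_{h+\tau}(s',\xi_{h+\tau})\big),$$
where $s,s'$ are uniform on $[S]$ and independent of each other and of the noise. The law of the noise does not depend on the policy. A union bound over the values of $(s_h,s_{h+\tau})$ therefore gives Assumption 3.2 with $C=S^2$.

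*Expansion.* Given $g$, put $\bar g(\xi)=\frac1S\sum_s g(O_h(s,\xi))$, and define $\bar g'$ from $g'$ in the same way. These functions take values in $[0,1]$ and have the same means as $g$ and $g'$. Also
$$\mathbb E_{\mu_j}[g(y)g'(y')]=\mathbb E[\bar g(\xi_h)\,\bar g'(\xi_{h+\tau})].$$
So Assumption 3.4 holds. With $\alpha=\varepsilon/(40L)$ we have $\beta\le\alpha^2/(5S^2)$, and Theorem 3.5 gives the first claim.

*Weak correlation.* Given the past, the law of $\xi_{h+1}$ is at most $C_{\rm exo}$ times its marginal. So Definition 5.1 holds with $C_{\rm push}=SC_{\rm exo}$, where $\nu_{h+1}$ is the law of $O_{h+1}(s,\xi_{h+1})$ for uniform $s$. Theorem 5.2 gives the second claim. ∎

### C.3 Proof of Theorem 5.5

The maximal correlation is the norm of the conditional expectation operator on mean-zero square-integrable functions. By the Markov property, it is at most $e^{-\gamma\tau}$ at lag $\tau$.

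Take $\tau=\min\{H,\lceil\log(2/\beta)/\gamma\rceil\}$ and $u=\beta/2$. If $\tau=H$, there is one block and nothing to check. Otherwise, note that $[0,1]$-valued functions of mean at most $u$ have variance at most $u$. Hence
$$\mathbb E[g(\xi_h)g'(\xi_{h+\tau})]\le u^2+e^{-\gamma\tau}u\le\beta u.$$
Apply Theorem 5.4, using $A^\tau\le A(2/\beta)^{(\log A)/\gamma}$. ∎

### C.4 Proof of Theorem 5.7

We use a hypercontractive estimate. Its proof is the argument of Gross (1975), run along the heat flow as in Chen et al. (2022). Write $\mathsf P_tg(b)=\mathbb E\,g(b+\sqrt tZ)$, where $Z$ is a standard Gaussian vector.

**Lemma C.1.** Let $\nu$ satisfy the log-Sobolev inequality with constant $\kappa$. If $g$ takes values in $[0,1]$ and $\int\mathsf P_{\sigma^2}g\,d\nu\le u$, then
$$\int(\mathsf P_{\sigma^2}g)^2\,d\nu\le u^{1+\sigma^2/(2\kappa+\sigma^2)}.$$

*Proof.* By approximation, we may assume that $g$ is bounded below by a positive constant. For $0\le t<\sigma^2$, put
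$$\nu_t=\nu*\mathcal N(0,tI),\qquad \varphi=\mathsf P_{\sigma^2-t}\,g,\qquad q=1+\frac\kappa{\kappa+t}.$$
The function $\varphi$ is smooth and bounded away from zero, and its derivatives are bounded. By tensorization, $\nu_t$ satisfies the log-Sobolev inequality with constant $\kappa+t$.

Let $N=\int\varphi^q\,d\nu_t$ and $\mathcal E=\int\varphi^{q-2}|\nabla\varphi|^2\,d\nu_t$. We have $\partial_t\varphi=-\frac12\Delta\varphi$ and $\frac d{dt}\int\psi\,d\nu_t=\int(\partial_t+\frac12\Delta)\psi\,d\nu_t$. Therefore
$$\frac d{dt}\,\frac{\log N}q=\frac1{qN}\Big(\frac{q(q-1)}2\,\mathcal E+\frac{q'}q\operatorname{Ent}_{\nu_t}(\varphi^q)\Big).$$
Here $q'=-(q-1)/(\kappa+t)$, and the log-Sobolev inequality gives $\operatorname{Ent}_{\nu_t}(\varphi^q)\le(\kappa+t)q^2\mathcal E/2$. So the derivative is nonnegative.

Since $q(0)=2$, $\varphi\le1$ and $\int\varphi\,d\nu_t\le u$, it follows that
$$\int(\mathsf P_{\sigma^2}g)^2\,d\nu\le N^{2/q}\le u^{2/q}.$$
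As $t\uparrow\sigma^2$, the exponent $2/q$ tends to $1+\sigma^2/(2\kappa+\sigma^2)$. ∎

*The upper bound.* Let $g,g'$ take values in $[0,1]$, with $\mathbb Eg(\xi_h)\le u$ and $\mathbb Eg'(\xi_{h+1})\le u$. Condition on the background, then apply Cauchy–Schwarz and Lemma C.1:
$$\mathbb E[g(\xi_h)g'(\xi_{h+1})]=\mathbb E\big[\mathsf P_{\sigma^2}g(b_h)\;\mathsf P_{\sigma^2}g'(b_{h+1})\big]\le u^{1+\sigma^2/(2\kappa+\sigma^2)}.$$
For $u=\beta^{1+2\kappa/\sigma^2}$, the right side equals $\beta u$. Apply Theorem 5.4 with $\tau=1$.

*The instance.* Let $b_1=b_2=b_3\sim\mathcal N(0,I_D)$. States and actions are $\pm1$, with $s_1=1$ and $s_{h+1}=a_h$. Rewards are zero and $x_h=(h,s_h,\xi_h)$. The class $\Phi$ contains the true decoder and the $D$ decoders $\phi_i(x_h)=s_h\operatorname{sign}\xi_h(i)$.

Given $\xi_1$, the law of $\xi_2$ is $\mathcal N(\xi_1/2,\frac32I_D)$. No finite measure dominates almost all of these translates, so the instance is not pushforward-coverable.

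Let hypothesis $i$ play $a_1=\phi_i(x_1)$ and have values $V_i(x_2)=\mathbf 1\{\phi_i(x_2)=1\}$ and $V_i(x_3)=1/2$. When the first action follows hypothesis $k$, the average Bellman error of hypothesis $i$ at step 2 is
$$\Pr\big(\operatorname{sign}\xi_1(k)=\operatorname{sign}\xi_2(i)\big)-\tfrac12.$$
This is zero for $k\ne i$, by independence. For $k=i$ the two Gaussians have correlation $1/2$, so it equals $\arcsin(1/2)/\pi=1/6$. ∎

### C.5 Proof of Theorem 5.8

Use $\mathcal F$ and $\mu_j$ from Appendix C.2, with $\tau=1$ and $u=\beta$. The stated $K$ is then the value that Theorem 3.5 prescribes for accuracy $\varepsilon/2$.

For a fixed latent state, membership in a $K$-cell depends on at most $Kk$ noise bits. So under $\mu_j$, the indicators of a $K$-cell at step $h$ and a $K$-cell at step $h+1$ are independent. By bilinearity, all $K$-implementable $g,g'$ with means at most $u$ satisfy
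$$\mathbb E[g(y)g'(y')]=\mathbb Eg(y)\,\mathbb Eg'(y')\le u^2=\beta u.$$
Theorem 3.5 gives the first claim.

For the second claim, let $\xi_1$ be uniform and $\xi_{h+1}=B\xi_h$, where $B$ is an invertible matrix over $\mathbb F_2$. Any $2Kk$ bits of $(\xi_h,\xi_{h+1})$ are independent provided that $a+B^\top b\ne0$ for every nonzero $(a,b)\in\mathbb F_2^{2D}$ of weight at most $2Kk$.

Choose $B$ uniformly among invertible matrices. Each such pair violates the condition with probability at most $1/(2^D-1)$. Since $2Kk\le D/10$, the number of pairs is at most $\sum_{i\le D/10}\binom{2D}{i}\le2^{0.6D}$. A union bound shows that a suitable $B$ exists. ∎
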